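# Uniform Convergence Near the Target and Poisson Equations of Finite Order

Claude

*Autonomous unpublished manuscript*

**Theorem 1 (Poisson Equation of Finite Order)** Let $T=(\mathbb R/2\pi\mathbb Z)^d$, $d\ge1$, carry normalized Lebesgue measure, and let $\|\cdot\|$ be the supremum norm. Assume that the kernel $k(x-y)$ is a scale mixture of Gaussians:

$$\hat k(\xi)=\kappa(|\xi|)\quad(\xi\neq0),\qquad 0<\kappa(r)=\int_{(0,\infty)}e^{-\tau r^2}\,dw(\tau)<\infty\quad(r>0),$$

where $w$ is a positive measure. Assume also that $k$ is smoother than the Coulomb kernel, in the sense that its local order $m(r)=-r\kappa'(r)/\kappa(r)$ satisfies

$$\liminf_{r\to\infty}m(r)>2+a\quad\text{for some }a>0. \tag{1}$$

A *density* is a positive continuous function of integral one. Given a target density $\nu$, let the model density $\mu_t$ follow the gradient flow

$$\partial_t\mu+\nabla\cdot(\mu v)=0,\qquad v=-\nabla k*\rho,\qquad \rho=\mu-\nu. \tag{2}$$

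*Uniform convergence* means that the solution exists for all $t\geq0$ and $\|\rho_t\|\to0$. The following statements are equivalent.

**(I)** For $\nu=1$, uniform convergence holds whenever $\|\rho_0\|$ is small enough.

**(II)** The target $\nu=1$ is stable: $\sup_t\|\rho_t\|\to0$ as $\|\rho_0\|\to0$.

**(III)** $\limsup_{r\to\infty}m(r)<\infty$. Equivalently, $k$ solves a Poisson equation
$$\mathcal A(\sqrt{-\Delta})\,k=\delta-1$$
whose symbol, $\mathcal A=1/\kappa$ with $\mathcal A(0)=0$, satisfies $\mathcal A(2r)\le C\mathcal A(r)$ for $r\ge1$.

**(IV)** For every Hölder continuous target $\nu$ there are $\varepsilon,\theta,C>0$ such that $\|\rho_0\|<\varepsilon$ implies uniform convergence and $\sup_t\|\rho_t\|\le C\|\rho_0\|^\theta$. For Lipschitz $\nu$ one can take $\theta=1$.

In addition:

**(A)** Let (III) hold, $0<\sigma<\min(a,1)$ and $\nu\in C^\sigma$. There is $\varepsilon>0$ such that every $\mu_0\in C^\sigma$ with $\|\rho_0\|<\varepsilon$ gives $\|\rho_t\|=O(L(t)^{-\sigma})$. Here $L(t)\to\infty$ is defined for large $t$ by $tL^2\kappa(L)=1$.

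**(B)** Let (III) fail and $\nu=1$. There are global solutions with $\|\rho_0\|$ arbitrarily small and $\limsup_{t\to\infty}\|\rho_t\|\ge10^{-6}$.

*Examples.* Condition (III) holds for the Sobolev kernels $\kappa=r^{-2s}$ and the Matérn kernels $\kappa=(c+r^2)^{-s}$, $s>1$. For them (A) gives the rate $t^{-\sigma/(2s-2)}$. It fails for every $C^\infty$ kernel in the class, including the Gaussian and inverse multiquadric kernels.

*Earlier work.* Hochreiter and Obermayer [1, Theorem 2] derive a piecewise Poisson equation $-\Delta k=\lambda\delta$ from uniform convergence, for $C^2$ positive definite kernels with symmetric forces on a compact set. No $C^2$ kernel solves this equation with $\lambda>0$ on an open set, so their result is in effect an impossibility statement. Their proof uses convergence through a "maximum point requirement": at a maximum of $|\rho|$, the divergence of the field must have the sign of $\rho$. For the fixed-target flow (2) of [2] with $\nu=1$, this is a requirement of *monotone* decay of $\|\rho_t\|$.

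Theorem 1 drops monotonicity, assumes convergence only near one target, and gives a condition that is both necessary and sufficient. The condition admits kernels with arbitrarily many derivatives. The price is the restriction to the torus and to mixtures satisfying (1). Nothing is claimed about convergence from large initial errors.

For the Coulomb kernel, global convergence is studied in [3] and [4, Theorem 1.2]. The closest result to (IV) is due to Chizat, Colombo, Colombo and Fernández-Real [4, Theorem 1.4]. It treats Sobolev kernels with $\mu_0\in H^\gamma$ and $\nu\in H^{\gamma+s}$, $\gamma>d/2$, under a smallness condition that depends on these norms, and gives rates that improve with $\gamma$. In (IV), $\mu_0$ is only continuous, $\nu$ has any Hölder exponent, and the threshold involves no modulus of continuity of $\mu_0$. Lin and Rigollet [5, Theorem 1.2] prove weak convergence to $\nu=1$ for $C^2$ kernels with positive spectrum. By (B), this cannot in general be upgraded to uniform convergence, even for small continuous errors.

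The proof borrows the commutator identity of Constantin, E and Titi [6], a variant of Tao's frequency envelopes, the shrinking analytic norms of the Cauchy–Kovalevskaya method, and Fejér's construction of a continuous function with a divergent Fourier series.

**Proof.**

Put $p(r)=r^2\kappa(r)$ and $p(0)=0$. Let $P$ be the Fourier multiplier $p(|\xi|)$, so that $\nabla\cdot v=P\rho$. We write $\|\cdot\|_q$ for $L^q$ norms, $[\cdot]_\beta$ for Hölder seminorms, and $D^+$ for the upper right derivative in time.

## STEP 1 — We collect properties of the kernel and of the flow.

By (1),

$$p(R)\le C(r/R)^a\,p(r),\qquad 1/8\le r\le R. \tag{3}$$

The function $\log\kappa$ is convex in $r^2$, so $m(r)/r^2$ is nonincreasing. Hence

$$\log\frac{\kappa(r)}{\kappa(2r)}=\int_r^{2r}m(z)\frac{dz}z\ge\frac{\log2}{4}\,m(2r).$$

This shows that the two forms of (III) are equivalent.

Let $\Gamma_\tau$ be the heat kernel of $T$. Then $\|\nabla^2\Gamma_\tau\|_1\le C/\tau$, and this norm is at most $Ce^{-\tau}$ for $\tau\ge1$. Since $w((0,r^{-2}])\le e\,\kappa(r)$, a dyadic decomposition gives

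$$\int_{(0,r^{-2}]}\|\nabla^2\Gamma_\tau\|_1\,dw(\tau)\le C\sum_{i\ge0}p(2^ir)\le Cp(r),\qquad r\ge1. \tag{4}$$

In particular $\nabla^2k\in L^1$.

A solution of (2) means a continuous distributional solution. Its field $v$ is $C^1$ in space. If $X_t$ is the flow of $v$, then

$$\mu_t(X_tx)=\mu_0(x)\exp\Big(-\int_0^tP\rho_\tau(X_\tau x)\,d\tau\Big). \tag{5}$$

To construct solutions, consider the map $\Psi:v\mapsto-\nabla k*((X_t)_\#\mu_0-\nu)$. Let it act on continuous fields whose gradients obey a fixed bound and have modulus of continuity $C\|\nabla^2k(\cdot+z)-\nabla^2k\|_1$. This set is convex and closed under uniform convergence. For suitable constants, $\Psi$ preserves it on a time interval that depends only on $\|\mu_0\|+\|\nu\|$.

Along the segment between two fields $v,\tilde v$, the derivative of the transported density is $-\nabla\cdot(\mu V)$, where $\|V_t\|\le C|\int_0^t\|v-\tilde v\||$. As $\nabla^2k\in L^1$, we get $\|\Psi v-\Psi\tilde v\|(t)\le C|\int_0^t\|v-\tilde v\||$. So $\Psi$ is a contraction for short times. This has three consequences.

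- Solutions exist and are unique, forward and backward in time, as long as $\|\mu_t\|$ stays bounded.
- On a compact interval of existence, solutions with nearby data exist and depend continuously on the data in $\|\cdot\|$. Indeed the fields converge uniformly, hence in $C^1$ by equicontinuity, and (5) applies.
- Smooth $\mu_0,\nu$ give smooth solutions. Indeed $\|\nabla^{i+1}v\|\le C\|\nabla^i\rho\|$, so the estimate for $\nabla^i\mu$ is linear in the highest derivatives, also along the iteration.

## STEP 2 — Assuming (III), we show that each frequency block of $\rho$ is damped.

Steps 2–5 assume (III). Let $\nu$ be Hölder with exponent $\alpha\in(0,1]$. Put $\gamma=\alpha/2$ and fix $0<\sigma<\beta<\min(a,1)$. We consider a solution on a time interval, starting at the initial time, on which

$$\|\rho_t\|\le\eta. \tag{6}$$

The number $\eta\le\frac12\min\nu$ will be decreased finitely many times. Constants may depend on $k,\nu$ and the exponents, but not on $\eta$, the solution or the interval.

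By (III) there is $b$ with $p(R)\ge(r/R)^bp(r)$ for $1/8\le r\le R$. Moreover $|\nabla_\xi^ie^{-\tau|\xi|^2}|\le C_i|\xi|^{-i}e^{-\tau|\xi|^2/4}$. Integrating against $w$ gives

$$|\nabla_\xi^i\,p(|\xi|)|\le C_i|\xi|^{-i}p(|\xi|),\qquad|\xi|\ge1/4. \tag{7}$$

Let $\varphi$ be smooth, equal to $1$ on the unit ball and supported in the ball of radius $2$. Let $S_N$ have symbol $\varphi(\xi/N)$. Split $\varphi(\xi)-\varphi(2\xi)$ into finitely many smooth pieces supported in balls of radius $\vartheta\le1/8$, and dilate the pieces by $1,2,4,\dots$.

This gives multipliers $\Delta_j$ with dyadic scales $N_j$, supported in balls $B(\xi_j,\vartheta N_j)$ with $N_j/2\le|\xi_j|\le2N_j$. On functions of mean zero, $\sum_{N_j\le N}\Delta_j=S_N$. Write $\rho_j=\Delta_j\rho$ and $p_j=p(|\xi_j|)$.

In the variable $(\xi-\xi_j)/(\vartheta N_j)$, the symbol $(p(|\xi|)-p_j)\,\varphi((\xi-\xi_j)/(\vartheta N_j))$ and each of its derivatives are $O(\vartheta p_j)$, by (7). Its kernel therefore has $L^1$ norm $O(\vartheta p_j)$. We fix $\vartheta$ so small that

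$$\|(P-p_j)\rho_j\|\le\tfrac12p_j\|\rho_j\|. \tag{8}$$

Let $\psi_j$ be the kernel of $\Delta_j$ on $\mathbb R^d$. Applying $\Delta_j$ to (2) gives

$$\partial_t\rho_j+v\cdot\nabla\rho_j+\mu P\rho_j=-v\cdot\nabla\Delta_j\nu-\int\nabla\psi_j(z)\cdot\big(v(x-z)-v(x)\big)\big(\mu(x-z)-\mu(x)\big)\,dz .$$

We have $\|\nabla\Delta_j\nu\|\le CN_j^{1-\alpha}$ and $|\mu(x-z)-\mu(x)|\le2\eta+C|z|^\alpha$. At a maximum point of $|\rho_j|$, the transport term does not contribute to $\partial_t|\rho_j|^2$. Using (8) and $\mu\ge\frac12\min\nu$, we obtain

$$D^+\|\rho_j\|\le-c\,p_j\|\rho_j\|+C(\eta+N_j^{-\gamma})N_j^{1-\gamma}\|v\|_{C^\gamma}. \tag{9}$$

## STEP 3 — We show that the field decays.

Put $y_j=N_j^{\gamma-1}p_j\|\rho_j\|$. By (7), $\|\Delta_jv\|\le CN_j^{-\gamma}y_j$. The dyadic description of $C^\gamma$ then gives $\|v\|_{C^\gamma}\le C\sup_jy_j$. By (9), for small $\eta$ and a fixed large $N_*$,

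$$D^+y_j\le-c\,p_j\big(y_j-\tfrac12\sup_iy_i\big),\qquad N_j>N_*. \tag{10}$$

The remaining blocks contain finitely many Fourier modes. So there is a constant $A$ such that $y_*=A(\int\nu|v|^2)^{1/2}$ dominates every $y_j$ with $N_j\le N_*$. Define

$$Z=\max\big(y_*,\ \sup_{N_j>N_*}y_j\big).$$

Then $c\|v\|_{C^\gamma}\le\sup_jy_j\le Z\le C\|\rho\|$.

Let $\|f\|_k^2=\sum_{\xi\ne0}\kappa(|\xi|)|\hat f(\xi)|^2$, with inner product $\langle\cdot,\cdot\rangle_k$. Since $\partial_tv=\nabla k*\nabla\cdot(\mu v)$ and $p$ is bounded on $[1,\infty)$,

$$\frac d{dt}\int\nu|v|^2=-2\langle\nabla\cdot(\nu v),\nabla\cdot(\nu v+\rho v)\rangle_k\le-\|\nabla\cdot(\nu v)\|_k^2+C\eta^2Z^2 .$$

For each $\epsilon>0$, all gradient fields $v$ satisfy $\|v\|_2^2\le\epsilon\|v\|_{C^\gamma}^2+C_\epsilon\|\nabla\cdot(\nu v)\|_k^2$. Otherwise Arzelà–Ascoli would give a nonzero gradient field with $\nabla\cdot(\nu v)=0$, and testing with its potential would give $\int\nu|v|^2=0$. Thus $y_*^2\le Z^2/8+C\|\nabla\cdot(\nu v)\|_k^2$. For small $\eta$ it follows that

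$$(y_*^2)'\le-c\,(y_*^2-Z^2/4). \tag{11}$$

The $y_j$ tend to zero as $N_j\to\infty$, uniformly in time. So where $Z>0$, it is locally a maximum of finitely many functions. By (10) and (11), a component that attains this maximum decreases at relative rate at least $cp_j$, or at least $c$ in the case of $y_*$. In particular $Z$ is nonincreasing.

Choose $r_0\ge1$ such that $a\le-rp'/p\le b$ on $[r_0,\infty)$. Until the end of Step 5 we shift the clock so that the initial time is $t_0=1/p(r_0)$, and we still call the data $\mu_0,\rho_0$. Define $L=L(t)\ge r_0$ by $t\,p(L)=1$. Then $1/b\le tL'/L\le1/a$.

Call a positive function $U(t)\ge\|\rho_t\|$ an *envelope* if $U$ is nonincreasing and $L^\sigma U$ is nondecreasing. We claim that for every envelope, with a constant independent of $U$,

$$Z(t)\le C\,U(t)L(t)^{\gamma-1}/t. \tag{12}$$

The right side decreases at relative rate at most $C_1/t$. By (3), a maximizing component $y_j$ decreases strictly faster if $N_j\le L/\Lambda_0$, for a large constant $\Lambda_0$. The same holds for a maximizing $y_*$ after a fixed time $t_1$.

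Since $\|\rho_j\|\le CU$, we can choose the constant in (12) so that its right side strictly exceeds every $y_j$ with $N_j>L/\Lambda_0$, and strictly exceeds $Z$ up to time $t_1$. Then $Z$ cannot cross the right side. This proves (12).

By (12), $p_j\|\rho_j\|\le CUt^{-1}(N_j/L)^{1-\gamma}$. For $N_j>L$, (3) gives $p_j\|\rho_j\|\le CUt^{-1}(L/N_j)^a$. Summing over $j$ and using $\beta<a$, we get

$$\|\nabla v\|\le CU/t,\qquad[P\rho]_\beta\le CUL^\beta/t. \tag{13}$$

Also $tp_j\ge c$ for $N_j\le L$, and $\gamma\le1/2$. Hence

$$\|\rho_j\|\le CU(N_j/L)^{1/2},\qquad N_j\le L. \tag{14}$$

## STEP 4 — We improve every envelope by a factor of two, up to the oscillation of the data.

By (5), $\log(\mu_t/\nu)=h_t-g_t$, where

$$h_t=\log\mu_0\circ X_t^{-1}-\log\nu,\qquad g_t=\int_{t_0}^tP\rho_\tau\circ X_\tau\circ X_t^{-1}\,d\tau .$$

Apply (13) with the constant envelope $\eta$. For small $\eta$,

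$$\operatorname{Lip}(X_\tau\circ X_t^{-1})\le(t/\tau)^{C\eta}\le\big(L(t)/L(\tau)\big)^{(\beta-\sigma)/2}. \tag{15}$$

For any envelope $U$, (13) and (15) give

$$[g_t]_\beta\le CU(t)L(t)^\beta\int_{t_0}^t\Big(\frac{L(\tau)}{L(t)}\Big)^{(\beta-\sigma)/2}\frac{d\tau}\tau\le CU(t)L(t)^\beta .$$

Let $\Omega(t)=\sup_{|x-x'|\le1/L(t)}|h_t(x)-h_t(x')|$. Since $\rho=\nu(e^{h-g}-1)$,

$$|\rho(x-z)-\rho(x)|\le C\big((1+L|z|)\Omega+U(L|z|)^\beta+U|z|^\alpha\big).$$

Therefore, for dyadic $N\ge L$ and $N_j=N$,

$$\|\rho-S_N\rho\|+\|\rho_j\|\le C\big(\Omega+U(L/N)^\beta+UN^{-\alpha}\big). \tag{16}$$

Let $\Lambda\ge2$ and $Q=2/(\beta-\sigma)$. For large $t$, define $\tau=\tau(t)$ by $L(\tau)=\Lambda^{-Q}L(t)$, so that $U(\tau)\le\Lambda^{Q\sigma}U(t)$. Take a dyadic $N\in[\Lambda L(t),2\Lambda L(t))$. We split $\rho_t$ into three parts, writing $L$ and $U$ for their values at time $t$.

*Low frequencies.* By (14), the blocks with $N_j<L/\Lambda$ contribute at most $C\Lambda^{-1/2}U$.

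*High frequencies.* By (16), $\|\rho_t-S_N\rho_t\|\le C\Omega(t)+C(\Lambda^{-\beta}+L^{-\alpha})U$.

*Middle frequencies.* There are $O(\log\Lambda)$ blocks with $L/\Lambda\le N_j\le N$. For these we use (16) at the earlier time $\tau$, where

$$U(\tau)\big(L(\tau)/N_j\big)^\beta\le\Lambda^{Q\sigma-(Q-1)\beta}\,U\le U/\Lambda .$$

We then integrate (9) from $\tau$ to $t$, drop the damping term, and use (12) and $t/\tau\le\Lambda^{Qb}$. This gives

$$\|\rho_j(t)\|\le C\Omega(\tau)+CU/\Lambda+C_\Lambda(\eta+L^{-\gamma})U .$$

Add the three bounds. Choose first $\Lambda$ large, then $\eta$ small and $t_2$ large. For every envelope we obtain

$$\|\rho_t\|\le C\big(\Omega(t)+\Omega(\tau(t))\big)+\tfrac12U(t),\qquad t\ge t_2. \tag{17}$$

## STEP 5 — We deduce (IV) and (A) from (III).

*Ad stability.* Let $\varepsilon_0=\|\rho_0\|>0$. Let $S$ be the supremum of $\|\rho_t\|$ over an interval where (6) holds; it is a constant envelope. By (12) and the monotonicity of $Z$, we have $\|v_t\|\le C\min(\varepsilon_0,St^{-1-c})$. So for every $R\ge t_0$,

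$$\|X_t-\mathrm{id}\|\le C(R\varepsilon_0+SR^{-c}).$$

Consequently $\|h_t\|\le CE$, where $E=\varepsilon_0+(R\varepsilon_0+SR^{-c})^\alpha$.

Before time $t_2$, the inequality $\|\rho_t\|\le C\|h_t\|+C\int_{t_0}^t\|\rho_\tau\|\,d\tau$ and Gronwall's lemma give $\|\rho_t\|\le CE$. After $t_2$, (17) gives $\|\rho_t\|\le CE+S/2$. Hence $S\le CE$.

If $\alpha=1$, a large fixed $R$ gives $S\le C\varepsilon_0$. If $\alpha<1$, we take $R=\varepsilon_0^{-1/2}$ and use $S\le1$ to get $S\le C\varepsilon_0^\theta$ with $\theta>0$. For small $\varepsilon_0$ this means $S\le\eta/2$. By continuity and Step 1, the solution is global and the bound holds at all times.

*Ad convergence.* By (15), $\operatorname{Lip}X_t^{-1}\le L(t)^{1/2}$. Uniform continuity of $\mu_0$ and $\nu$ thus gives $\Omega(t)\to0$. The function

$$U(t)=\sup_{t'\ge t_0}\|\rho_{t'}\|\min\big(1,(L(t')/L(t))^\sigma\big)$$

is an envelope, and it tends to $S_\infty=\limsup\|\rho_t\|$. By (17), $S_\infty\le S_\infty/2$. So $S_\infty=0$, and (IV) is proved.

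*Ad (A).* Take $\alpha=\sigma$, and let constants depend on $[\mu_0]_\sigma$. Suppose $\Omega\le CL^{-q}$ with $0<q\le\sigma$. On a compact interval $[t_0,t^*]$, apply (17) to the envelope $L^{-q}\sup_{[t_0,t^*]}(L^q\|\rho\|)$. This bounds the supremum independently of $t^*$, so $\|\rho_t\|\le CL^{-q}$.

By (15), this argument applies with $q=\sigma/2$. Then (13) gives $\int^\infty\|\nabla v\|\,dt<\infty$, so the maps $X_t^{-1}$ are uniformly Lipschitz. The argument therefore applies again with $q=\sigma$, which proves (A).

## STEP 6 — We control small analytic solutions, without using (III).

From now on $\nu=1$, the initial time is $0$, and the data depend only on $x=x_1$. By uniqueness, so do the solutions. Let $H$ be a periodic primitive of $\rho$ whose mean is constant in time. Then $v=PH$ and $\int H_x\,PH=0$, so (2) becomes

$$\partial_tH+(1+H_x)PH=0. \tag{18}$$

For $s\ge0$, the norm $|f|_s=\sum_n|\hat f(n)|e^{s|n|}$ is submultiplicative. Suppose that $s>0$ and

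$$|H_0|_{3s}\le\lambda s,\qquad\lambda\le1/2. \tag{19}$$

We claim that the solution is global and satisfies

$$\sup_t|H_t|_{2s}\le\lambda s,\qquad\int_0^\infty|PH|_{2s}\,dt\le\lambda s,\qquad|\rho_t-e^{-tP}\rho_0|_0\le\lambda^2. \tag{20}$$

If $H$ has mean zero, we also claim that

$$|H_t|_s\le s\big(e^{-ct\,p(M)}+e^{-sM/2}\big)\quad\text{for all }M\ge1. \tag{21}$$

It suffices to prove these bounds for the Fourier–Galerkin truncations of (18). By compactness a subsequence then converges to an analytic solution, which is the solution of Step 1.

Let $\ell(t)$ solve $\ell'=-|PH|_\ell$. While $\ell\ge0$,

$$D^+|H|_\ell\le-|PH|_\ell+|H_x|_\ell|PH|_\ell+\ell'|H_x|_\ell=-|PH|_\ell=\ell'. \tag{22}$$

So if $\ell(0)\in\{3s,3s/2\}$, the radius decreases by at most $\lambda s\le s/2$. The choice $\ell(0)=3s$ gives the first two bounds in (20). The third follows from Duhamel's formula and $|(H_xPH)_x|_0\le s^{-2}|H|_{2s}|PH|_s$.

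For $\ell(0)=3s/2$ and mean zero, (3) gives $|PH|_\ell\ge cp(M)(|H|_\ell-se^{-sM/2})$. Inserting this in (22) proves (21).

## STEP 7 — If (III) fails, we construct uniformly small errors that grow to a fixed size.

Assume that (III) fails, and let $N\to\infty$ along a sequence with $m(2N)\to\infty$. Since $m(r)/r^2$ is nonincreasing, $m\ge m(2N)/16$ on $[N/2,2N]$. Hence, uniformly away from $\xi=1$,

$$\frac{p(\xi N)}{p(N)}\to\begin{cases}\infty,&1/2\le\xi<1,\\0,&1<\xi\le3/2.\end{cases} \tag{23}$$

Let $\chi$ be smooth, even, nonincreasing on $[0,\infty)$, equal to $1$ near $0$ and supported in $[-\frac12,\frac12]$. For $R\geq2$ put

$$\Phi(\xi)=\frac{\chi(z)-\chi(Rz)}{4z\log R},\qquad z=|\xi|-1 .$$

This function is smooth and even. It is supported in $\frac12\le|\xi|\le\frac32$ and vanishes near $|\xi|=1$. Frullani's integral gives $\int|\Phi|=1$ and $\int_{|\xi|>1}\Phi=\frac12$. The integral $\int\chi(z)\sin(zx)\,dz/z$ is bounded in $x$, so the Fourier transform of $\Phi$ is bounded by $C/\log R$.

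Put $\omega=10^{-5}$. Let $G=G_{N,R}$ be the trigonometric polynomial of mean zero with

$$G'(x)=\frac\omega N\sum_n\Phi(n/N)e^{inx}.$$

For fixed $R$ and large $N$,

$$\|G'\|\le C/\log R,\qquad\|G\|_2\le C_RN^{-3/2},\qquad|G|_{3/N}\le61\omega/N. \tag{24}$$

The first bound follows from Poisson summation. The others follow from Riemann sums and $e^{3\xi}/\xi<60.1$ on $[\frac12,\frac32]$.

Now let $H_0$, depending on $N$, satisfy

$$|H_0-G|_{3/N}=o(1/N). \tag{25}$$

For large $N$, (19) holds with $s=1/N$ and $\lambda=100\omega$, so that $\lambda^2=\omega/10$. Also $|\rho_0-G'|_0\to0$. At time $t=1/p(N)$, (23) gives $(e^{-tP}G')(0)\to\omega/2$. By (20), for large $N$,

$$\rho_{1/p(N)}(0)>\omega/3. \tag{26}$$

## STEP 8 — We insert such an error into a solution that is already converging.

Let $\bar H$ be a solution of mean zero that satisfies (19) at some time. Denote its density, error and field by $\bar\mu,\bar\rho,\bar v$. Halve $s$, and move the time origin to any sufficiently late time. By (20) and (21) we then have, for all $t\ge0$ and $M\geq1$,

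$$|\bar H_t|_s\le\frac s{10},\quad|\bar\rho_t|_s\le\frac14,\quad\int_0^\infty|\bar v_x|_s\,dt\le\frac14,\quad|\bar H_t|_s\le C\big(e^{-ctp(M)}+e^{-cM}\big). \tag{27}$$

Fix $R$ and put $B_t(x)=G(x+\bar H_t(x))$. Let $H$ solve (18) with $H_0=\bar H_0+B_0$. The initial density is

$$\mu_0=\bar\mu_0\,\big(1+G'(x+\bar H_0)\big). \tag{28}$$

Set $r=N^{1/20}$, $M=r^2$ and $t_N=N^{-a/80}/p(r)$. We claim that for large $N$ the solution exists up to time $t_N$, and that

$$|H_{t_N}-G|_{3/N}=o(1/N). \tag{29}$$

In this step constants may depend on $\bar H$ and $R$, but not on $N$. Put $c_0=\min(a/80,1/10)$ and $K=3+18/c_0$.

*(a) Splitting the operator.* Let $P_1$ have symbol $n^2\int_{\tau>r^{-2}}e^{-\tau n^2}dw$ for $0<|n|\le M$, and $0$ otherwise. Let $P_2=P-P_1$. For $|n|\ge r$ the integral is at most $e^{1-n^2/r^2}\kappa(r)$. Together with (4), this shows that $P_2$ is convolution with a function of $L^1$ norm at most $Cp(r)$.

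Put $\Theta=H-\bar H$, $\zeta=\Theta-B$, $u_i=P_i\Theta$ and $u=u_1+u_2$. Since $(\partial_t+\bar v\partial_x)B=0$, we have

$$\partial_t\Theta+P\Theta=-\bar v\Theta_x-\rho u, \tag{30}$$

$$\partial_t\zeta+\bar v\zeta_x+\bar\mu P\zeta=-\bar\mu PB-\Theta_xu,\qquad\zeta_0=0. \tag{31}$$

A change of variables gives $\|B\|_2\le CN^{-3/2}$. For $|n|\le M$, the bound $|e^{il\bar H}|_s\le e^{|l|s/10}$ gives

$$|\hat B(n)|\le\sum_l|\hat G(l)|\,e^{|l|s/10-s|n-l|}\le Ce^{-cN}.$$

The mixture representation implies $p(r)\ge ce^{-Cr^2}$. Therefore

$$\|PB\|_2\le Cp(r)N^{-3/2}. \tag{32}$$

*(b) Analyticity.* For an integer $J\ge1$ let $\langle f\rangle_\ell=\sum_{i\le J}\ell^i\|\partial_x^if\|/i!$. This norm is submultiplicative and at most $|f|_\ell$. No constant below depends on $J$. Define $I(t)$ and $\ell(t)$ by

$$I(0)=0,\qquad I'=\langle v_x\rangle_\ell,\qquad\ell=3Ke^{-I}/N .$$

Differentiate $\partial_t\mu+v\mu_x=-\mu v_x$ up to $J$ times and follow the characteristics. The commutators with $v\partial_x$ contribute at most $\langle v_x\rangle_\ell\sum_{i\le J}i\,\ell^i\|\partial_x^i\mu\|/i!$. The decrease of $\ell$ cancels this term. Thus $D^+\langle\mu\rangle_\ell\le I'\langle\mu\rangle_\ell$.

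The density (28) is holomorphic and bounded on $|\operatorname{Im}x|\le6K/N$, uniformly in $N$. Cauchy's estimates give $\langle\mu_0\rangle_{3K/N}\le C$.

Consider an initial part of $[0,t_N]$ on which the solution exists and

$$I\le1,\qquad\|\zeta\|_2\le N^{-3/2}. \tag{33}$$

On it $\ell\ge K/N$ and $\langle\mu\rangle_\ell+\langle\Theta_x\rangle_\ell\le C$. In particular $\|\Theta_{xx}\|\le CN$. Using $\|\Theta_x\|_2^2\le\|\Theta\|_2\|\Theta_{xx}\|_2$, we get

$$\|\Theta\|_2\le CN^{-3/2},\qquad\|\Theta_x\|\le C,\qquad\|\Theta_x\|_2\le CN^{-1/4}. \tag{34}$$

*(c) Low modes.* Let $\Pi_M$ project onto the modes $|n|\le M$. The symbol of $P_1$ lies between $0$ and that of $P$. Integrating (30) mode by mode therefore gives

$$\int|u_1|_0\,dt\le|\Pi_M\Theta_0|_0+\int|\Pi_M(\bar v\Theta_x+\rho u_1+\rho u_2)|_0\,dt .$$

We use $|\Pi_Mf|_0\le CM^{1/2}\|f\|_2$ and $\bar v\Theta_x=(\bar v\Theta)_x-\bar v_x\Theta$. The three terms under the integral satisfy

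$$|\Pi_M(\bar v\Theta_x)|_0\le CM^{3/2}|\bar v_x|_0\|\Theta\|_2,\qquad|\Pi_M(\rho u_2)|_0\le CM^{1/2}p(r)\|\Theta\|_2,$$

$$|\Pi_M(\rho u_1)|_0\le|\Pi_{2M}\rho|_0|u_1|_0\le\big(\tfrac14+CM^{3/2}\|\Theta\|_2\big)|u_1|_0\le\tfrac12|u_1|_0 .$$

Since $t_Np(r)\le1$, it follows that

$$\int|u_1|_0\,dt\le CM^{3/2}N^{-3/2}. \tag{35}$$

*(d) Closing the estimates.* From $v_x=\bar v_x+\partial_xu_1+P_2\Theta_x$ we get, for large $N$,

$$I\le\tfrac14+CM^{5/2}N^{-3/2}+CN^{-a/80}<\tfrac12 .$$

Next, $(\partial_t+\bar v\partial_x)(1/\bar\mu)=\bar v_x/\bar\mu$ and $\int\zeta P\zeta\ge0$. So (31) gives

$$\frac d{dt}\int\frac{\zeta^2}{\bar\mu}\le2\|\bar v_x\|\int\frac{\zeta^2}{\bar\mu}+C\|\zeta\|_2\big(\|PB\|_2+\|\Theta_x\|_2|u_1|_0+\|\Theta_x\|\,\|u_2\|_2\big).$$

By (27), (32), (34) and (35),

$$\|\zeta\|_2\le CN^{-3/2}\big(N^{-a/80}+M^{3/2}N^{-1/4}\big)\le CN^{-3/2-c_0}. \tag{36}$$

Both bounds in (33) are strictly improved for large $N$. Hence the solution exists, and the bounds hold, on all of $[0,t_N]$. Letting $J\to\infty$ in $\langle\mu\rangle_{K/N}\le C$ gives

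$$|\hat H_{t_N}(n)|\le Ce^{-K|n|/N},\qquad n\ne0. \tag{37}$$

*(e) The state at time $t_N$.* By (3), $t_N\,p(N^{1/40})\ge cN^{a/80}$. The last bound in (27), with $N^{1/40}$ in place of $M$, gives $\|\bar H_{t_N}\|=o(N^{-2})$. With (36) and $\|B-G\|\le\|G'\|\|\bar H\|$, this yields

$$\|H_{t_N}-G\|_2\le CN^{-3/2-c_0}.$$

Split the sum in (29) at $|n|=(c_0/6)N\log N$. By Cauchy–Schwarz, the lower part is at most

$$CN^{c_0/2}(N\log N)^{1/2}N^{-3/2-c_0}=o(1/N).$$

In the upper part $\hat G$ vanishes, and (37) gives the bound $CN^{1-(K-3)c_0/6}=CN^{-2}$. This proves (29).

## STEP 9 — Conclusion.

Assume that (III) fails. Let $\mathcal G$ be the set of densities, depending only on $x_1$, whose solution is global and has a mean-zero primitive satisfying (19) at some time, for some $s>0$. The constant density belongs to $\mathcal G$.

Take an element of $\mathcal G$, a neighbourhood $\mathcal U$ of it in $\|\cdot\|$, and a time $t^*$. We show that $\mathcal U\cap\mathcal G$ contains a density whose solution has $\|\rho_t\|>\omega/3$ for some $t>t^*$.

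Choose a time after $t^*$ that can serve as the origin in Step 8. At this time, replace the density by (28). By (24), the change is as small as we wish if first $R$ and then $N$ are large. By backward continuous dependence (Step 1), the new density lies on a solution that starts in $\mathcal U$. By (29), this solution later reaches a state satisfying (25). Steps 6 and 7 show that its initial density belongs to $\mathcal G$ and that its error then exceeds $\omega/3$.

Existence up to a given time and the inequality $\|\rho_t\|>\omega/3$ at that time are open conditions on the initial density. We start in an arbitrarily small ball around $1$ and repeat the construction. This gives nested closed balls of densities depending on $x_1$, with centres in $\mathcal G$ and radii tending to zero, and times $t^{(i)}\to\infty$. Every solution that starts in the $i$-th ball exists up to time $t^{(i)}$ and has $\|\rho_{t^{(i)}}\|>\omega/3$.

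The common point of these balls is a density with a global solution and

$$\limsup_{t\to\infty}\|\rho_t\|\ge\omega/3>10^{-6}.$$

This proves (B). Hence each of (I) and (II) implies (III). By Step 5, (III) implies (IV) and (A). Finally, (IV) with $\nu=1$ gives (I) and (II). ∎
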